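# A short proof of the tracking bound for drifting least squares regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Korda, Prashanth and Munos state that stochastic gradient descent (SGD), run on a growing and adaptively chosen data set, tracks the least squares solution at rate $n^{-1/2}$ up to logarithmic factors, in expectation and with high probability. We derive both bounds from one scalar recursion, without estimating the drift of the solution. The proof is self-contained, keeps their assumptions and step sizes, and removes the factors of $\log n$. The terms of their bound that carry the initial error are too small as printed, as we show by an example. We prove their theorem at all times with those terms corrected, and exactly as printed after an explicit time.

## 1 Introduction

Suppose that a learning algorithm selects points $x_1,x_2,\ldots\in\mathbb R^d$ one at a time and observes $y_n=x_n^\top\theta^*+\xi_n$, where $\theta^*$ is unknown and $\xi_n$ is centred noise. With $A_n=\sum_{i\le n}x_ix_i^\top$ and $S_n=\sum_{i\le n}\xi_ix_i$, the ordinary least squares (OLS) estimate is

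$$\hat\theta_n=\arg\min_\theta\sum_{i=1}^n(y_i-\theta^\top x_i)^2=\theta^*+A_n^{-1}S_n .$$

Maintaining it costs $O(d^2)$ operations per observation. The scheme fOLS-GD of Korda, Prashanth and Munos [1] costs $O(d)$. It starts from a fixed $\theta_0$, draws $i_n$ uniformly from $\{1,\dots,n\}$ at time $n$, and sets

$$\theta_n=\theta_{n-1}+\gamma_n\,(y_{i_n}-\theta_{n-1}^\top x_{i_n})\,x_{i_n}. \tag{1}$$

The main theorem of [1] bounds the tracking error $\|\theta_n-\hat\theta_n\|$. The argument there expands the error, through products of matrices, into initial, sampling and drift terms. It controls the drift $\hat\theta_n-\hat\theta_{n-1}$ with the confidence ball theorem of Dani, Hayes and Kakade [2]. A second martingale decomposition, following Frikha and Menozzi [3], is used for the tail.

Our proof rests on two observations. First, $\theta_n$ and $\hat\theta_n$ can each be compared with the fixed point $\theta^*$, so there is no drift to estimate. Second, after a small deterministic shift, every $L^p$ norm of $\|\theta_n-\theta^*\|^2$ obeys the same one-step recursion as its mean. The two bounds then come from the cases $p=1$ and $p\approx\log(1/\delta)$ of one calculation.

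**Related work.** Lakshmi Narayanan and Szepesvári [4] reported problems in companion papers of [1] on temporal difference learning. The revised analysis [5] treats a fixed batch of data and projects the iterates to obtain tail bounds. For unprojected stochastic approximation with multiplicative noise, Chen, Maguluri and Zubeldia [6] prove concentration by bootstrapping. The closest elementary treatment we know is that of Chandak [7]. It uses averaged noise, auxiliary iterates, and separate inductions for the mean square and the tail, the latter over a sequence of good events. Shen, Zhang and Zhou [8] study least squares SGD on dependent data, using each sample once. Cutler, Drusvyatskiy and Harchaoui [9] study general drifting objectives.

The results of [5–8] do not directly cover (1), for two reasons:

**(i)** the mean update depends on $A_n/n$, which is random, changes with $n$, and may depend on earlier iterates;

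**(ii)** samples are reused, so the noise at $\theta^*$ has conditional mean $S_n/n$ and is not a martingale difference.

Several of our ingredients are standard. Step 1 below is the method of mixtures [10, 11], proved here in full. The mean-square recursion and its solution are classical [12, 13]. Tail bounds for linear recursions are obtained from high moments in [14], and bounding the variance of an SGD increment by the error itself is central to [15]. What we add is the shifted norm of Step 2, which we have not seen used in this way. It handles the multiplicative noise and the bias in (ii) together, with no matrix products, good events or union bounds.

## 2 Tracking Online Least Squares by Gradient Descent

The point $x_n$ may depend on the whole past, including earlier indices and iterates. The noise $\xi_n$ and then the index $i_n$ are each drawn independently of everything before them. We write $\|\cdot\|$ for the Euclidean norm and $\bar A_n=A_n/n$.

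**Results.** We keep the assumptions of [1] and their labels. Their (A1) concerns the step sizes and follows from (2) below.

**(A2)** $\|x_n\|\le1$ for all $n$.

**(A3)** The $\xi_n$ are i.i.d. with mean zero, and $|\xi_n|\le1$.

**(A4)** There are constants $\mu>0$ and $n_0\in\mathbb N$ such that $\bar A_n\succeq\mu I$ for all $n>n_0$.

The step sizes are also those of [1]:

$$\gamma_n=\frac{c}{4(n+c)},\qquad a:=\frac{\mu c}{4}\in\Big(\frac23,1\Big). \tag{2}$$

For $\delta\in(0,1]$ and $n>n_0$, Theorem 1 of [1] asserts that

$$\mathbb E\|\theta_n-\hat\theta_n\|\le\frac{K_1(n)}{\sqrt{n+c}},\qquad \mathbb P\Big(\|\theta_n-\hat\theta_n\|\le\frac{K_2(n)}{\sqrt{n+c}}\Big)\ge1-\delta, \tag{3}$$

where

$$K_1(n)=H(n)+\frac{\sqrt2}{\mu}+\sqrt{\frac{\beta_{n+c}}{\mu}},\qquad K_2(n)=K_1(n)+\sqrt{2K_{\mu,c}\log(1/\delta)},$$

$$K_{\mu,c}=\frac{c^2}{6\mu c-16},\qquad \beta_n=\max\big\{128\,d\log n\,\log(n^2/\delta),\ 4\log^2(n^2/\delta)\big\}.$$

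Here $H(n)$ collects the two terms that involve the initial error:

$$H(n)=\frac{\|\theta_{n_0}-\theta^*\|\log n_0}{(n+c)^{a}}+\sqrt{2+4\big(\|\theta_0-\theta^*\|+\log n\big)^2}.$$

With this $H$, (3) cannot hold for every $n>n_0$; an example closes this section. To state the correction, put $\alpha=11a/6>11/9$ and, for real $p\ge1$,

$$m_p=\max\{n_0,\lceil50cp\rceil\},\qquad R_p=\|\theta_0-\theta^*\|+\sqrt{c\log m_p},\qquad T_p(n)=\frac{R_p\,(m_p+c)^{\alpha/2}}{(n+c)^{(\alpha-1)/2}}.$$

As $n\to\infty$ we have $T_p(n)\to0$, whereas $H(n)\to\infty$. Finally, let $D=d\log\big(1+\frac1{\mu d}\big)$.

**Theorem 1.** *Assume (A2)–(A4) and (2). For all $p\ge1$ and $n>n_0$,*

$$\Big(\mathbb E\|\theta_n-\hat\theta_n\|^{2p}\Big)^{\frac1{2p}}\le\frac1{\sqrt{n+c}}\left(T_p(n)+\frac{\sqrt2}{\mu}+15\sqrt{\frac{D+p}{\mu}}\right). \tag{4}$$

*Consequently, for $\delta\in(0,1]$ and $p=\max\{1,\log(1/\delta)\}$:*

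*(a) both bounds in (3) hold for every $n>n_0$ when $H(n)$ is replaced by $2T_p(n)$;*

*(b) both bounds in (3) hold unchanged for every $n\ge(m_p+c)^{10}$.*

*For the bound in expectation one may take $p=1$ in (a) and (b).*

**Proof sketch.** Let $V_n=\|\theta_n-\theta^*\|^2$ and $W_n=S_n^\top A_n^{-1}S_n$. Squaring (1) and averaging over $i_n$ gives, once $\gamma_n$ is small,

$$\mathbb EV_n\le\Big(1-\frac{\alpha}{n+c}\Big)\mathbb EV_{n-1}+\gamma_n^2+\frac{12\gamma_n}{n}\,\mathbb EW_n .$$

A Gaussian integral bounds the moments of $W_n$ uniformly in $n$, so $\mathbb EV_n=O(1/n)$. The same variable controls the OLS error, since $\|\hat\theta_n-\theta^*\|^2\le W_n/(\mu n)$.

For higher moments, we add to $V_n$ a constant $b_n$ of order $p\gamma_n$. The second-order term in the expansion of $(V_n+b_n)^p$ is then small enough to be absorbed by the contraction. As a result, $\|V_n+b_n\|_{L^p}-b_n$ satisfies the displayed recursion, with $\|W_n\|_{L^p}$ in place of $\mathbb EW_n$. Appendix A gives the full proof.

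**Rates.** For fixed problem parameters and fixed $\delta$, (4) gives the rate $O(n^{-1/2})$, where (3) gives $O(n^{-1/2}\log n)$. The initial error enters (4) at rate $n^{-\alpha/2}$. This is faster than the rate $n^{-1/2}$ at which it enters (3) through the second term of $H$.

**Dependence on $d$.** Since $D\le1/\mu$, the case $p=1$ gives

$$\mathbb E\|\theta_n-\hat\theta_n\|\le\frac{T_1(n)+23/\mu}{\sqrt{n+c}},$$

in which $d$ does not appear. In the bandit application of [1], $1/\mu$ is of order $d$.

**Necessity of the correction.** Take $d=1$, $\theta^*=0$, $\xi_n\equiv0$, $\theta_0=t>0$, $\mu\le1/2$ and $n_0=2j$ with $j\ge1$. Let $x_k^2$ equal $0$ for $k\le j$, $2\mu$ for $j<k\le2j$, and $\mu$ afterwards. Then $\bar A_k\le\mu$, with equality for $k\ge n_0$. For $n>n_0$ we have $\hat\theta_n=0$, and all iterates lie in $(0,t]$. Hence $K_1(n)$ and $K_2(n)$ are at most $3t+O(1)$ as $t\to\infty$.

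The indices are independent, and $1-ax\ge(1-x)^a$ on $[0,1]$, so

$$\mathbb E|\theta_n-\hat\theta_n|=t\prod_{k=j+1}^n(1-\gamma_k\bar A_k)\ge t\Big(\frac{j+c}{n+c}\Big)^a .$$

For $a=3/4$ and large $t$, the first bound in (3) therefore fails whenever $n+c<(j+c)^3/81$. One instance is $\mu=1/2$, $c=6$, $n_0=28$, $n=29$.

Also, with probability $1/n!$ all of $i_1,\dots,i_n$ equal $1$, and then $\theta_n=t$. So for large $t$ the second bound fails whenever $n+c>9$ and $\delta<1/n!$.

Thus any threshold in part (b) must grow at least polynomially in $n_0+c$ and must depend on $\delta$. We have not optimised the exponent $10$.

## 3 Conclusions

The tracking bounds for fOLS-GD follow from one recursion for a shifted $L^p$ norm, and the movement of the least squares solution plays no part in the proof. The argument relies on (A4), which makes $\hat\theta_n$ approach $\theta^*$ at the rate being proved. It does not address the adaptively regularised scheme of [1], for which (A4) is dropped.

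## Appendix A: Proof of Theorem 1

Fix $p\ge1$, and write $m=m_p$, $R=R_p$ and $N=n+c$. Recall that $V_n=\|\theta_n-\theta^*\|^2$ and $W_n=S_n^\top A_n^{-1}S_n$. By (A2) and (A4), $\mu\le1$, so $c>8/(3\mu)\ge8/3$.

- **Step 1** bounds $W_n$, and with it the OLS error.
- **Step 2** proves the recursion for $V_n$.
- **Step 3** solves the recursion and compares constants.

### Step 1: The least squares error

For $n>n_0$, (A4) gives

$$\|\hat\theta_n-\theta^*\|^2=S_n^\top A_n^{-2}S_n\le \frac{W_n}{\mu n}. \tag{5}$$

**Proposition 1.** *For $n>n_0$, we have $W_n\le n$ and $\|W_n\|_{L^p}\le2(D+p)$.*

*Proof.* $W_n$ is the squared length of the orthogonal projection of $(\xi_1,\dots,\xi_n)$ onto the column space of the design matrix. Hence $W_n\le n$.

By (A3) and convexity, $\mathbb Ee^{t\xi_k}\le\cosh t\le e^{t^2/2}$ for real $t$. Conditioning successively gives $\mathbb E\exp(v^\top S_n-\frac12v^\top A_nv)\le1$ for each $v\in\mathbb R^d$. Integrating over $v\sim\mathcal N(0,(\mu n)^{-1}I)$ yields

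$$\mathbb E\Big[\det(I+\bar A_n/\mu)^{-1/2}\exp\Big(\tfrac12S_n^\top(A_n+\mu nI)^{-1}S_n\Big)\Big]\le1 .$$

The determinant is at most $e^D$, by the AM–GM inequality and $\operatorname{tr}\bar A_n\le1$. Also $A_n+\mu nI\preceq2A_n$. So $Z=W_n/4-D/2$ satisfies $\mathbb Ee^Z\le1$. Since $\max\{Z,0\}^p\le(p/e)^pe^Z$, we get $\|W_n\|_{L^p}\le2D+4p/e\le2(D+p)$. ∎

### Step 2: One recursion for all moments

Fix $n\ge1$, and write $\gamma=\gamma_n$, $\xi=\xi_{i_n}$, $z=\theta_{n-1}-\theta^*$ and $u=x_{i_n}^\top z$. The update (1) reads $\theta_n-\theta^*=z+\gamma(\xi-u)x_{i_n}$. Squaring and using (A2) and (A3),

$$V_n\le V_{n-1}+\gamma^2+\gamma Y,\qquad Y:=2(1-\gamma)\xi u-(2-\gamma)u^2. \tag{6}$$

Since $Y\le(1-\gamma)(2\xi u-u^2)\le1-\gamma$, we always have

$$V_n\le V_{n-1}+\gamma_n. \tag{7}$$

**Proposition 2.** *Let $b_n=108p\gamma_n$, $q_n=1-\alpha/(n+c)$ and $r_n=\|V_n+b_n\|_{L^p}-b_n$. For $n>m$,*

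$$r_n\le q_nr_{n-1}+\gamma_n^2+\frac{12\gamma_n}{n}\|W_n\|_{L^p}.$$

*Proof.* Let $\mathbb E_n$ denote the average over $i_n$, with everything before that draw held fixed. Put

$$X=V_{n-1}+b_n+\gamma^2,\qquad s=p\gamma/X .$$

Neither depends on $i_n$. Since $n>50cp$, we have $b_n\le1$. Hence $\gamma\le\frac1{108}$ and $X\ge b_n(1+V_{n-1})$, and the latter says that $s(1+V_{n-1})\le\frac1{108}$. As $Y\le1$ and $Y^2\le(2|u|+2u^2)^2\le8u^2(1+V_{n-1})$, it follows that

$$sY\le1,\qquad sY^2\le\tfrac{8}{108}u^2 .$$

By (6) and the inequality $e^t\le1+t+t^2$ for $t\le1$,

$$(V_n+b_n)^p\le(X+\gamma Y)^p\le X^pe^{sY}\le X^p\big(1+s(Y+sY^2)\big). \tag{8}$$

Let $Q=\mathbb E_nu^2=z^\top\bar A_nz$, so that $Q\ge\mu V_{n-1}$. By Cauchy–Schwarz,

$$2\,|\mathbb E_n[\xi u]|=\frac{2|z^\top S_n|}{n}\le2\sqrt{\frac{QW_n}{n}}\le\frac{Q}{12}+\frac{12W_n}{n}.$$

Since $2-\frac1{108}-\frac8{108}-\frac1{12}=\frac{11}6$, we obtain

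$$\mathbb E_n[Y+sY^2]\le G:=\frac{12W_n}{n}-\frac{11}{6}\mu V_{n-1}.$$

Now $\frac{11}6\mu\gamma=\alpha/N$, so

$$X+\gamma G=q_n(V_{n-1}+b_{n-1})+(b_n-q_nb_{n-1})+\gamma^2+\frac{12\gamma W_n}{n}. \tag{9}$$

All four terms are nonnegative, because $q_n>0$ and $b_n=(1-1/N)b_{n-1}\ge q_nb_{n-1}$. Averaging (8) and applying Bernoulli's inequality therefore gives

$$\mathbb E_n(V_n+b_n)^p\le X^p(1+p\gamma G/X)\le(X+\gamma G)^p .$$

Take expectations and $p$-th roots, and apply Minkowski's inequality to (9):

$$r_n+b_n\le q_n(r_{n-1}+b_{n-1})+(b_n-q_nb_{n-1})+\gamma^2+\frac{12\gamma}{n}\|W_n\|_{L^p}.$$

The shifts cancel, which proves the claim. ∎

Minkowski's inequality needs no independence between $W_n$ and $V_{n-1}$. This is why adaptive design and reuse of samples require no separate argument.

### Step 3: Rates and constants

*Times $n\le m$.* Both $\sum_{k\le m}\gamma_k$ and $1/\mu$ are at most $\frac c4\log m$. So (7) gives $V_n\le V_0+\frac c4\log m$, and in particular $V_m\le R^2$. If $n_0<n\le m$, then (5) and $W_n\le n$ give $\|\hat\theta_n-\theta^*\|^2\le\frac c4\log m$. Thus, almost surely,

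$$\|\theta_n-\hat\theta_n\|\le R\le T_p(n)/\sqrt N .$$

This proves (4) and (a) for such $n$. From now on $n>m$, so that $N\le1.02\,n$.

*Proof of (4).* Let $B=2/\mu^2+74(D+p)/\mu$. Note that $\gamma_n=a/(\mu N)$, and that $a^2\le2(\alpha-1)$ because $(a-\frac23)(a-3)\le0$. By Propositions 1 and 2,

$$r_n-q_nr_{n-1}\le\frac{a^2}{N^2}\Big(\frac1{\mu^2}+\frac{24.48\,(D+p)}{a\mu}\Big)\le\frac{(\alpha-1)B}{N(N-1)}=\frac BN-q_n\frac{B}{N-1}.$$

That is, $r_n-B/N\le q_n\big(r_{n-1}-B/(N-1)\big)$. Iterate this down to time $m$, using $0<q_n\le(1-1/N)^\alpha$ and $r_m\le\|V_m\|_{L^p}\le R^2$. Since $b_n\le108p/(\mu N)$, we obtain

$$\|V_n\|_{L^p}\le r_n+b_n\le\frac1N\Big(T_p(n)^2+\frac2{\mu^2}+\frac{182(D+p)}{\mu}\Big).$$

By (5) and Proposition 1, the $L^p$ norm of $\|\hat\theta_n-\theta^*\|^2$ is at most $2.04(D+p)/(\mu N)$. Take square roots of these two bounds and add them. As $\sqrt{182}+\sqrt{2.04}<15$, the triangle inequality in $L^{2p}$ gives (4).

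*Proof of (a).* Let $L=\log(1/\delta)$, and let $p$ be $1$ or $\max\{1,L\}$. Since $N>51c>136$, we have $D\le d\log N$, $p\le\log N+L$ and $225e<128\log N$. Hence

$$225e\,(D+p)\le128\,d\log N\,\log(N^2/\delta)\le\beta_N. \tag{10}$$

The bound in expectation follows from (4), (10) and Jensen's inequality.

For the tail, take $p=\max\{1,L\}$. By Markov's inequality, with probability at least $1-\delta$ the error is at most $\delta^{-1/(2p)}$ times the right side of (4). Moreover,

$$\delta^{-1/(2p)}=e^{\min\{L,1\}/2}\le\min\{\sqrt e,\ 1+\sqrt L\}.$$

On this event, (10) gives

$$\sqrt N\,\|\theta_n-\hat\theta_n\|\le2T_p(n)+\frac{\sqrt2}{\mu}+\sqrt{\frac{\beta_N}{\mu}}+\frac{\sqrt{2L}}{\mu}.$$

The last term is at most $\sqrt{2K_{\mu,c}L}$, because $\mu^2K_{\mu,c}=a^2/(\frac32a-1)\ge1$.

*Proof of (b).* If $n\ge(m+c)^{10}$, then $\alpha>11/9$ gives

$$T_p(n)^2\le R^2(m+c)^{11/9}N^{-2/9}\le R^2/c .$$

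Hence $2T_p(n)\le2(\|\theta_0-\theta^*\|+\log n)\le H(n)$, and (b) follows from (a). ∎
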